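# HOW COARSELY CAN SURVEY DATA BE ROUNDED? SHARP THRESHOLDS FOR ESTIMATING THE DISTRIBUTION OF DISTANCES TO THE MEAN

Claude

*Autonomous unpublished manuscript*

The fraction of a finite population lying within a given distance of its mean can be used to screen survey records for outliers. Wang and Opsomer showed that its plug-in estimator is asymptotically normal when the population resembles a sample from a continuous law. We determine how far this extends to rounded data. The population consists of $N$ draws from a continuous density on $\mathbb R^p$ with finite fifth moments, rounded to a grid of mesh $\delta\to0$, with $p\ge2$ fixed. Consider simple random samples of size $n=o(N)$ and a sphere about the mean on which the density is positive. Root-$n$ asymptotic normality holds for all grid positions, and all radii converging to that of the sphere, if and only if $\delta=o(n^{-1/(2\kappa)})$. Here $\kappa=1$ for Manhattan distance, $\kappa=2$ for Euclidean distance with $p\ge5$, and $\kappa=q$ for Minkowski distance of integer order $q$ with $p>(q-1)2^q$. Beyond the threshold no estimator has this property, even if the density is known. No norm does better than $\kappa=p$, and Manhattan distance with weights $2^{(j-1)/p}$ attains this value. Below the threshold, the linearization of the estimator holds for every design with bounded design effect.

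*AMS subject classifications:* Primary 62D05, 62G20; secondary 11P21.

*Keywords and phrases:* rounded data, outlyingness, nondifferentiable estimator, lower bound, lattice points.

**1. Introduction.** Survey variables are recorded with limited precision: areas in whole acres, ages in years, slopes in whole percentage points. This has little effect on the theory of estimated totals. It matters more for statistics that compare units with one another, because rounding creates ties.

One such statistic was proposed by Wang and Opsomer (n.d.), henceforth WO, for detecting outliers. They score a record by the fraction of the population that lies at least as close to the population center as the record does. The center has to be estimated, and the estimated fraction is a step function of it. WO linearize the estimator by assuming that the population fraction is close to a smooth function at scale $n^{-1/2}$, and they justify this by a continuous superpopulation model. Wang and Opsomer (2011) extend the approach to other nondifferentiable estimators. In the mean-based theory of WO the norm is arbitrary.

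We ask how much rounding this theory can tolerate. The target is the one in WO, namely the value that a census of the recorded data would give. Let $\delta$ be the mesh of the grid and $p$ the number of variables. It is easy to see that $\delta=o(n^{-1/2})$ is harmless. The exact condition depends strongly on the norm.

| Distance | Dimension | Necessary and sufficient condition |
|---|---|---|
| Manhattan or maximum | $p\ge2$ | $\delta=o(n^{-1/2})$ |
| Euclidean | $p\ge5$ | $\delta=o(n^{-1/4})$ |
| Minkowski, integer order $q$ | $p>(q-1)2^q$ | $\delta=o(n^{-1/(2q)})$ |
| Manhattan with weights $2^{(j-1)/p}$ | $p\ge2$ | $\delta=o(n^{-1/(2p)})$ |

The table refers to asymptotic normality for all grid positions and all convergent sequences of radii, in the setting of Corollary 1. The last condition is necessary for every norm. It says that the number of possible response vectors in a bounded region must be of larger order than $\sqrt n$. Thus Manhattan distance is as bad as a norm can be, and weights between 1 and 2 make it as good as a norm can be.

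Inference from rounded data is reviewed by Heitjan (1989), and Janson (2006) studies the effect of rounding on moments. Tang, Banerjee and Kosorok (2012) find a critical mesh for univariate current status data. Functional limit theorems for survey distribution functions, such as those of Boistard, Lopuhaä and Ruiz-Gazen (2017), keep the law of the observations fixed. We know of no earlier rounding threshold for a distance distribution with an estimated center.

A link between lattice points and probabilities of balls goes back to Esseen (1945). The special role of dimension five for ellipsoids is classical; see Bentkus and Götze (1999). Chow (2016) treats sums of shifted powers, and Skriganov (1998) and Borda (2018) show that polytopes with algebraic faces have unusually regular lattice point counts. We need counts in thin shells that are localized in direction, hold for all centers, and lose no logarithmic factor. We prove them by classical methods and claim no novelty for those methods.

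The article makes three contributions. First, we extend the linearization of WO up to the thresholds in the table, for all designs with bounded design effect.

Second, we prove matching lower bounds for all estimators, when the sample is chosen independently of the data and $n/N\to0$. For a suitable grid position and radius, the unsampled units determine how a set of ties is broken. This leaves a non-Gaussian component in the target that no estimator can predict. For Euclidean distance with $p\ge3$ and the mean on the grid, the error bound also holds for the outlyingness of a randomly drawn new record.

Third, we show that every norm can be approximated arbitrarily well by norms with the optimal threshold. For Euclidean distance, a smooth rapidly decreasing density and a fixed radius, placing the grid at random also permits $\delta=o(n^{-1/(2p)})$.

We treat only the mean as center. For Euclidean distance with $p\le4$ we show that $\delta=o(n^{-1/4})$ is not sufficient, but we do not find the threshold.

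Sections 2 and 3 give notation and assumptions, and Section 4 contains the results. Appendix A proves the lattice point estimates, and Appendix B contains the remaining proofs.

**2. Distance Distribution Functions and Estimators.** Let $U_\nu=\{1,\dots,N_\nu\}$, with $N_\nu$ strictly increasing. Unit $i$ has recorded value $y_i\in\mathbb R^p$, where $p\ge2$ is fixed. A sample $\mathcal S_\nu$ is drawn with inclusion probabilities $\pi_i>0$ and nonrandom expected size $n_\nu\to\infty$. We often omit $\nu$. Define the measures

$$Q_\nu(A)=\frac1N\sum_{U_\nu}\mathbf I(y_i\in A),\qquad \widetilde Q_\nu(A)=\frac1N\sum_{\mathcal S_\nu}\frac{\mathbf I(y_i\in A)}{\pi_i},\qquad \widehat Q_\nu=\frac{\widetilde Q_\nu}{\widetilde Q_\nu(\mathbb R^p)}.$$

Let $\mu_\nu$ and $\hat\mu_\nu$ be the means of $Q_\nu$ and $\widehat Q_\nu$. For a norm $\|\cdot\|$, put $B(\gamma,d)=\{y:\|y-\gamma\|\le d\}$ and

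$$D_{\nu,d}(\gamma)=Q_\nu B(\gamma,d),\qquad \widehat D_{\nu,d}(\gamma)=\widehat Q_\nu B(\gamma,d).$$

The target is $D_{\nu,d}(\mu_\nu)$, and the estimator of WO is $\widehat D_{\nu,d}(\hat\mu_\nu)$. The outlyingness of a point $y^0$ and its estimator are

$$\Omega_\nu(y^0)=Q_\nu B(\mu_\nu,\|y^0-\mu_\nu\|),\qquad \widehat\Omega_\nu(y^0)=\widehat Q_\nu B(\hat\mu_\nu,\|y^0-\hat\mu_\nu\|).$$

We repeatedly use the inclusion

$$B(\gamma,d)\subset B(\gamma',d')\quad\text{when }\|\gamma-\gamma'\|\le d'-d.\tag{1}$$

The Euclidean norm is $|\cdot|$, and $e(x)=\exp(2\pi ix)$. The letters $c,C$ denote positive constants that do not depend on $\nu$. Let $\sigma_r$ be the measure on $\{\|z\|=r\}$ given by polar coordinates, so that $dz=\sigma_r(dz)\,dr$. Let $\psi$ be the gradient of the norm. It exists outside a cone of Lebesgue measure zero, and hence $\sigma_r$-almost everywhere.

**3. Assumptions.** The first assumption replaces the continuous superpopulation of WO by a rounded one.

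ASSUMPTION 3.1. *The vectors $X_1,X_2,\dots$ are independent with a common continuous density $f$, finite fifth moments, mean $\mu$ and covariance matrix $\Sigma$. In population $\nu$, $y_i$ is obtained by rounding $X_i$ coordinatewise to the grid $\Lambda_\nu=a_\nu+\delta_\nu\mathbb Z^p$, where $\delta_\nu\to0$.*

We call $a_\nu$ the offset and write $P_\nu$ for the law of $y_1$. Probabilities refer to model and design jointly unless stated otherwise.

ASSUMPTION 3.2. *There is a constant $K$ such that, for every realized population and all real $z_1,\dots,z_N$, the design variance of $N^{-1}\sum_{\mathcal S_\nu}z_i/\pi_i$ is at most $K(nN)^{-1}\sum_{U_\nu}z_i^2$.*

This holds when the design effect is bounded, as in Assumption 3.2(2) of WO. The lower bounds use the following condition instead.

ASSUMPTION 3.3. *The sample $\mathcal S_\nu$ is independent of $(X_i)$, and $n/N\to0$.*

In the lower bounds, an *estimator* is any function of $\mathcal S_\nu$, the sampled values and independent randomization. It may use $f$, the grid and the design.

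Call a vector $\omega\ne0$ *badly approximable* if

$$\inf_{k\in\mathbb Z^p\setminus\{0\}}|k|\operatorname{dist}(k,\mathbb R\omega)^{p-1}>0.$$

ASSUMPTION 3.4. *The norm and the exponent $\kappa$ are as in one of the following cases.*

1. *The norm is $\ell_1$ or $\ell_\infty$, and $\kappa=1$.*
2. *The norm is $\ell_q$ for an integer $q\ge2$, $p>(q-1)2^q$, and $\kappa=q$.*
3. *$\|z\|=\max_j\omega_j\cdot z$ for finitely many distinct badly approximable vectors $\omega_j$, and $\kappa=p$.*

The next lemma supplies examples of the third case. Its first step is the classical construction of Perron (1921).

LEMMA 1. *The norm $\sum_{j=1}^p2^{(j-1)/p}|z_j|$ satisfies Assumption 3.4(3). For every $\epsilon>0$, every norm is within a factor $1+\epsilon$ of one that satisfies it.*

PROOF. Let $\vartheta=2^{1/p}$ and $\omega=(1,\vartheta,\dots,\vartheta^{p-1})$. For $0\le l<p$, put $L_l(k)=\sum_{j=1}^pk_j\{\vartheta e(l/p)\}^{p-j}$. The polynomial $x^p-2$ is irreducible. So for $k\in\mathbb Z^p\setminus\{0\}$, the product $\prod_lL_l(k)$ is the field norm of a nonzero algebraic integer and has modulus at least 1. For $l\neq0$ we have $L_l(\omega)=0$, and thus $|L_l(k)|\le C\operatorname{dist}(k,\mathbb R\omega)$. Since $|L_0(k)|\le C|k|$, the vector $\omega$ is badly approximable.

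So is $A\omega$ for every nonsingular rational matrix $A$, because a nonzero integer multiple of $A^{-1}$ maps $\mathbb Z^p$ into itself. Diagonal sign matrices give the first claim. The vectors $A\omega$ are dense in $\mathbb R^p$. Approximating a fine symmetric net of the dual unit sphere by such vectors gives the second. $\square$

**4. Main results.**

4.1. *Grids below the threshold.* For sequences $t=t_\nu\to0$, $\gamma_\nu\in\mathbb R^p$ and $d_\nu\to d>0$, define a measure $M_\nu$ on $\mathbb R^p\times\mathbb R$ by

$$M_\nu\varphi=\frac{\delta^p}{t}\sum_{z\in\Lambda_\nu-\gamma_\nu}\varphi\Big(z,\frac{\|z\|-d_\nu}{t}\Big).$$

It records the grid points in a shell of width of order $t$, with the radial coordinate magnified.

LEMMA 2. *Under Assumption 3.4, if $\delta^\kappa=o(t)$, then $M_\nu$ converges vaguely to $\sigma_d(dz)\,du$, whatever the offsets and centers.*

PROOF. See Appendix A. $\square$

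Put

$$\zeta_d=\int f(\mu+z)\psi(z)\,\sigma_d(dz),\qquad \rho_d=\int f(\mu+z)\,\sigma_d(dz).$$

For a measure $Q$, a ball parameter $\theta$ and $h=(s,v)\in\mathbb R^p\times\mathbb R$, write

$$\Delta(Q;\theta,h)=t^{-1}\{QB(\theta+th)-QB(\theta)\},\qquad \ell(h)=\zeta_d\cdot s+\rho_dv.$$

LEMMA 3. *Suppose Assumptions 3.1, 3.2 and 3.4 hold, $t\to0$, $t\ge n^{-1/2}$, $\delta^\kappa=o(t)$ and $d>0$. For almost every population sequence, every $\theta_\nu\to(\mu,d)$ and every $L<\infty$,*

$$\sup_{|h|\le L}|\Delta(\widehat Q_\nu;\theta_\nu,h)-\ell(h)|\to0\quad\text{in design probability.}$$

PROOF. See Appendix B. $\square$

THEOREM 1. *Suppose Assumptions 3.1, 3.2 and 3.4 hold. Let the offsets be arbitrary, $d_\nu\to d>0$ and $y_\nu^0\to y^0\ne\mu$.*

1. *Both $\widehat D_{\nu,d_\nu}(\hat\mu_\nu)-D_{\nu,d_\nu}(\mu_\nu)$ and $\widehat\Omega_\nu(y^0_\nu)-\Omega_\nu(y_\nu^0)$ are $O_p(n^{-1/2}+\delta^\kappa)$.*
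2. *If $\delta^\kappa=o(n^{-1/2})$, then for almost every population sequence, in design probability,*

$$\widehat D_{\nu,d_\nu}(\hat\mu_\nu)=\widehat D_{\nu,d_\nu}(\mu_\nu)+\zeta_d\cdot(\hat\mu_\nu-\mu_\nu)+o_p(n^{-1/2}).\tag{2}$$

*If also the norm is differentiable at $y^0-\mu$, then with $d_\nu=\|y^0_\nu-\mu_\nu\|$ and $d=\|y^0-\mu\|$,*

$$\widehat\Omega_\nu(y_\nu^0)=\widehat D_{\nu,d_\nu}(\mu_\nu)+\{\zeta_d-\rho_d\psi(y^0-\mu)\}\cdot(\hat\mu_\nu-\mu_\nu)+o_p(n^{-1/2}).\tag{3}$$

PROOF. Since $|y_i-X_i|\le C\delta$, almost surely $\mu_\nu\to\mu$ and the population second moments are bounded. By Assumption 3.2, both $\hat\mu_\nu-\mu_\nu$ and $\widehat D_{\nu,d_\nu}(\mu_\nu)-D_{\nu,d_\nu}(\mu_\nu)$ are $O_p(n^{-1/2})$ in design probability. Lemma 3 with $t=n^{-1/2}$ and $\theta_\nu=(\mu_\nu,d_\nu)$ now gives (2). It also gives (3), because convexity and differentiability imply

$$\|y^0_\nu-\hat\mu_\nu\|-\|y^0_\nu-\mu_\nu\|=-\psi(y^0-\mu)\cdot(\hat\mu_\nu-\mu_\nu)+o_p(n^{-1/2}).$$

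The left side is $O_p(n^{-1/2})$ even without differentiability. Lemma 3 therefore shows that both errors in part 1 are $O_p(t)$ for every $t\to0$ with $t/(n^{-1/2}+\delta^\kappa)\to\infty$. This ratio may diverge arbitrarily slowly, so part 1 follows. $\square$

Expansion (2) is expansion (16) of WO in linearized form, and a central limit theorem for linear estimators under the design turns it into asymptotic normality. The term $\rho_d\psi(y^0-\mu)$ in (3) comes from estimating the radius. It is not caused by rounding, and it is missing from the variance in Theorem 7 of WO.

4.2. *Grids at or above the threshold.* Call the offset *centered* if $\mathrm Ey_1=a_\nu$. Centered offsets always exist. Indeed, coordinate $j$ of $\mathrm Ey_1-a$ equals $\delta\,\mathrm E\operatorname{round}\{(X_{1j}-a_j)/\delta\}$, which is continuous in $a_j$ and takes both signs. A centered offset satisfies $|a_\nu-\mu|\le C\delta$. If $f$ is symmetric about $\mu$, then $a_\nu=\mu$ is centered.

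In Lemma 4 and Theorem 2 there is no further restriction on $p$, and the norm and exponent may be any of

$$\text{an arbitrary norm, }\kappa=p;\qquad \ell_q\text{ with }q\ge1\text{ an integer, }\kappa=q;\qquad \ell_\infty,\ \kappa=1.\tag{4}$$

LEMMA 4. *Assume 3.1 and (4), let the offsets be centered, and let $f>0$ on $\{\|y-\mu\|=d\}$, where $d>0$. There are $r_\nu\to d$ such that, for large $\nu$,*

$$P_\nu(\|y-a_\nu\|=r_\nu)\ge c\delta^\kappa,$$

*and no grid point $y$ satisfies $r_\nu<\|y-a_\nu\|<r_\nu+c\delta^\kappa$.*

PROOF. Put $\epsilon=\sqrt\delta$. By comparison with volume, the number of $z\in\delta\mathbb Z^p$ with $d\le\|z\|\le d+\epsilon$ is of exact order $\epsilon\delta^{-p}$. Each of them has $P_\nu\{a_\nu+z\}\ge c\delta^p$.

For any norm, the multiples of a basis vector show that successive values of $\|z\|$ differ by at most $C\delta$. The values in $[d,d+\epsilon]$ therefore span a length of at least $\epsilon/2$. Some two successive values differ by at least $c\delta^p$, and we take $r_\nu$ to be the smaller one.

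For $\ell_q$ and $\ell_\infty$, we have $\|z\|^\kappa\in\delta^\kappa\mathbb Z$. Distinct values of $\|z\|$ near $d$ are thus at least $c\delta^\kappa$ apart. At most $C\epsilon\delta^{-\kappa}$ values share a mass of at least $c\epsilon$, so one of them carries mass at least $c\delta^\kappa$. $\square$

THEOREM 2. *Suppose the conditions of Lemma 4 and Assumption 3.3 hold, and $\liminf\sqrt n\,\delta^\kappa>0$. There are radii $d_\nu\to d$ and a constant $c>0$ such that, for every sequence of estimators $T_\nu$:*

1. *$\liminf\mathrm P\{|T_\nu-D_{\nu,d_\nu}(\mu_\nu)|\ge c\delta^\kappa\}\ge c$.*
2. *No subsequence of $\sqrt n\{T_\nu-D_{\nu,d_\nu}(\mu_\nu)\}$ converges to a normal law, degenerate or not.*

PROOF. Write $a=a_\nu$, $r=r_\nu$, $m=\delta^\kappa$ and $\eta=N^{-1/2}$. Since $n/N\to0$, $\eta$ is of smaller order than both $m$ and the gap in Lemma 4.

*Step 1: how the ties are broken.* For $s\in\mathbb R^p$ and $1\le v\le2$, put

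$$G(s,v)=m^{-1}\{P_\nu B(a+\eta s,r+\eta v)-P_\nu B(a,r)\}.$$

For bounded $s$ and large $\nu$, the gap ensures that every grid point of the first ball lies in the second. Together with (1), this gives

$$G(s,v)=0\quad\text{if }\|s\|\le1.\tag{5}$$

Fix a finite $1/6$-net of the unit sphere. For some member $x=x_\nu$, the grid points $a+z$ with $\|z\|=r$ and $\|z/r-x\|\le1/6$ carry mass at least $c_1m$. If $\|s+6x\|\le1$, these points satisfy

$$\|z-\eta s\|\ge\|z+6\eta z/r\|-2\eta=r+4\eta.$$

They lie outside the first ball, so

$$G(s,v)\le-c_1\quad\text{if }\|s+6x\|\le1.\tag{6}$$

*Step 2: the target.* Let $Z=\sqrt N(\mu_\nu-a)$ and $d_\nu=r+\eta v$, where $v=v_\nu\in[1,2]$ is chosen in Step 3. We claim that

$$D^*:=m^{-1}\{D_{\nu,d_\nu}(\mu_\nu)-P_\nu B(a,r)\}=\{1+o_p(1)\}G(Z,v)+o_p(1).\tag{7}$$

Balls of $\ell_q$ or $\ell_\infty$ are described by boundedly many polynomial inequalities of bounded degree, so they form a Vapnik–Chervonenkis class. For such a class, $\mathrm E\sup_B|Q_\nu B-P_\nu B|\le C\eta$ whatever $P_\nu$ is (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). This proves (7) for these norms.

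For an arbitrary norm with $\kappa=p$, take a bounded neighborhood of the sphere on which $f\ge c$. It contains $O(\delta^{-p})=O(\sqrt N)$ grid points, each with expected population count at least $cN\delta^p\ge c\sqrt N$. By Chernoff's bound, $Q_\nu\{y\}/P_\nu\{y\}\to1$ in probability, uniformly over these points. With probability tending to one, the grid points of $B(\mu_\nu,d_\nu)$ are obtained from those of $B(a,r)$ by deleting some points of this neighborhood. Since $(Q_\nu-P_\nu)B(a,r)=O_p(\eta)$, (7) follows.

*Step 3: removing the sample.* Replace the sampled $X_i$ by independent copies, and let $Z'$ be the resulting value of $Z$. By Assumption 3.3, $Z'$ has the law of $Z$, is independent of $T_\nu$, and satisfies $\mathrm E|Z-Z'|^2\le Cn/N$. With $\epsilon=(n/N)^{1/4}$, it follows that $\mathrm P(\|Z-Z'\|>\epsilon)\to0$.

The vector $y_i-a$ differs from $X_i-\mu$ by a mean-zero error of size $O(\delta)$. Hence $Z'\xrightarrow{d}N(0,\Sigma)$, and $\Sigma$ is nonsingular because $X_1$ has a density. Each of the events

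$$A_0=\{\|Z'\|\le1/2\},\qquad A_1=\{\|Z'+6x\|\le1/2\}$$

therefore has probability at least some $c_2>0$ for large $\nu$.

The function $v\mapsto\mathrm E\arctan G(Z',v)$ is bounded and nondecreasing. Choose $[v-\epsilon,v+\epsilon]\subset[1,2]$ on which it increases by $O(\epsilon)$. This choice does not depend on $T_\nu$. If $\|Z-Z'\|\le\epsilon$, then by (1) both $G(Z,v)$ and $G':=G(Z',v)$ lie between $G(Z',v-\epsilon)$ and $G(Z',v+\epsilon)$. With (7), this yields

$$\arctan D^*-\arctan G'\xrightarrow{p}0.\tag{8}$$

By (5) and (6), $G'=0$ on $A_0$ and $G'\le-c_1$ on $A_1$.

*Step 4: conclusion.* The variable $T^*=m^{-1}\{T_\nu-P_\nu B(a,r)\}$ is independent of $Z'$. Outside an event of vanishing probability, (8) shows that $|T^*-D^*|\ge c_1/3$ on

$$\big(\{T^*\le-c_1/2\}\cap A_0\big)\cup\big(\{T^*>-c_1/2\}\cap A_1\big).$$

This union has probability at least $c_2$, which proves part 1.

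Suppose part 2 fails along a subsequence. By part 1, $\sqrt n\,m$ is bounded along it, so we may assume that $\sqrt n\,m$ has a positive finite limit. Then $T^*-D^*$ has a normal limit.

On $A_0$ we have $D^*=o_p(1)$. Since $A_0$ is independent of $T^*$ and has probability at least $c_2$, the sequence $T^*$ is tight. Hence $D^*$ is tight, and (8) gives $D^*-G'\xrightarrow{p}0$.

Along a further subsequence, $T^*$ and $G'$ converge in law to independent variables whose difference is normal. By the theorem of Cramér (1936), independent summands of a normal variable are normal, possibly degenerate. But the limit of $G'$ puts mass at least $c_2$ on each of $\{0\}$ and $(-\infty,-c_1]$. This is a contradiction. $\square$

COROLLARY 1. *Suppose Assumptions 3.1 and 3.4 hold, $f>0$ on $\{\|y-\mu\|=d\}$ with $d>0$, and the design is simple random sampling with $n/N\to0$. The following are equivalent.*

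1. *$\delta=o(n^{-1/(2\kappa)})$.*
2. *For all offsets and all $d_\nu\to d$, the design law of $\sqrt n\{\widehat D_{\nu,d_\nu}(\hat\mu_\nu)-D_{\nu,d_\nu}(\mu_\nu)\}$ converges almost surely to $N(0,V)$, where $V=\operatorname{Var}\{\mathbf I(\|X_1-\mu\|\le d)+\zeta_d\cdot X_1\}$.*
3. *For all offsets and all $d_\nu\to d$, there are estimators for which $\sqrt n\{T_\nu-D_{\nu,d_\nu}(\mu_\nu)\}$ has a normal limit.*

*If Assumption 3.4 is dropped, statement 3 still implies $\delta=o(n^{-1/(2p)})$, for every norm.*

PROOF. Almost surely, the values $\mathbf I(\|y_i-\mu_\nu\|\le d_\nu)+\zeta_d\cdot y_i$ have bounded fourth population moments and population variance tending to $V$. So 1 implies 2, by (2) and the central limit theorem of Hájek (1960). Dominated convergence shows that 2 implies 3. The remaining implications follow by applying Theorem 2 along a subsequence on which $\sqrt n\,\delta^\kappa$ is bounded away from zero. $\square$

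When $\delta^\kappa$ is at least of order $n^{-1/2}$ and the assumptions of both theorems hold, their first parts also match. The estimator of WO then has error $O_p(\delta^\kappa)$, and no estimator improves this order in the worst case.

4.3. *Measures of outlyingness.* Theorem 2 uses specially chosen radii. In outlier screening the radius is set by a record, which itself lies on the grid. For Euclidean distance, the lower bound then applies to a typical record.

THEOREM 3. *Let the norm be Euclidean and $p\ge3$. Suppose Assumptions 3.1 and 3.3 hold, the offsets are centered, and $\sqrt N\delta^2\to\infty$. Let $Y^0\sim P_\nu$ be independent of the population and the sample. For every $\epsilon>0$ there is $c>0$ such that all estimators $T_\nu$, which may also use $Y^0$, satisfy*

$$\liminf\mathrm P\{|T_\nu-\Omega_\nu(Y^0)|\ge c\delta^2\}\ge\tfrac12-\epsilon.$$

PROOF. See Appendix B. $\square$

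For example, take a centered normal population in five dimensions, rounded to multiples of $\delta$. Under Assumption 3.3, the outlyingness of a new record cannot be estimated at rate $n^{-1/2}$ if $n^{1/4}\delta\to\infty$.

4.4. *Grid position and dimension for Euclidean distance.* The threshold $n^{-1/4}$ concerns the worst position of the grid. Averaging over positions is known to reduce lattice point errors (Kendall 1948; Colzani, Gariboldi and Gigante 2021). The same Fourier calculation gives the following.

THEOREM 4. *Let the norm be Euclidean, $p\ge2$, and let $f$ be a Schwartz function. Let $a_\nu$ be uniform on $[0,\delta)^p$ and independent of $(X_i)$, and suppose Assumptions 3.1 and 3.2 hold given the offset. If $\delta=o(n^{-1/(2p)})$, then for each fixed radius $d_\nu=d>0$, expansion (2) holds in probability over offset, model and design.*

PROOF. See Appendix B. $\square$

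The restriction $p\ge5$ in the Euclidean case of Corollary 1 cannot be removed. Let $R_p(j)$ be the number of representations of $j$ as a sum of $p$ squares. Jacobi's formula $R_4(j)=8\sum_{b\mid j}b$ for odd $j$ shows that $R_4(j)/j$ is unbounded. Since $R_{p+1}(j)=\sum_kR_p(j-k^2)$, the ratio $R_p(j)/j^{p/2-1}$ is also unbounded for $p=3$ and $p=2$.

Along a sequence on which this ratio diverges, take $\delta=d/\sqrt j$, $m=R_p(j)\delta^p$ and $n=\lceil m^{-2}\rceil$. Take $N$ so large that $\sqrt N\delta^2\to\infty$. Then $m\to0$ and $\delta=o(n^{-1/4})$. The sphere of radius $d$ about a centered offset has mass at least $cm$, and it is followed by a gap of larger order than $N^{-1/2}$. The proof of Theorem 2 applies with this $m$ and rules out a normal limit.

## APPENDIX A: LATTICE POINT RESULTS

We need a form of Weyl's inequality with no loss in the length of the sum. The proof is the one-variable case of the shrinking argument of Davenport (2005) and Birch (1962).

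Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For integers $q\ge2$ and $R\geq1$, put

$$W(\alpha)=\sup R^{-1}\Big|\sum_{k\in I}e\{\alpha k^q+P(k)\}\Big|.$$

The supremum is over intervals $I$ of at most $R$ integers and real polynomials $P$ of degree less than $q$. The function $W$ is even, 1-periodic and at most 1.

LEMMA A.1. *For $0<\lambda\le1$ there is a number $H\le C\{\lambda^{-2^{q-1}}\log(2/\lambda)\}^{q-1}$, independent of $R$, such that $W(\alpha)>\lambda$ implies $\langle b\alpha\rangle\le HR^{-q}$ for some integer $1\le b\le H$. Consequently, if $p>(q-1)2^q$, then*

$$R^q\int_0^1W(\alpha)^p\,\mathbf I\{W(\alpha)\le\lambda\}\,d\alpha\le C\lambda^{1/2}.\tag{9}$$

PROOF. Put $\beta=q!\,\alpha$. Weyl differencing $q-1$ times (Vaughan 1997, Lemma 2.3) and summing a geometric series give

$$\lambda^{2^{q-1}}R^{q-1}\le C\sum_{|h_1|,\dots,|h_{q-1}|<R}\min\Big\{1,\frac1{R\langle\beta h_1\cdots h_{q-1}\rangle}\Big\}.$$

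For $0<z\le1$, let $\mathcal N(z)$ count the integer tuples with all $|h_i|\le2zR$ and $\langle\beta h_1\cdots h_{q-1}\rangle\le z^{q-1}/(8R)$.

Taking differences in $h_1$ shows that at most $\mathcal N(1)$ terms of the sum have $\beta h_1\cdots h_{q-1}$ in any given arc of length $1/(8R)$ modulo 1. For $L\ge1$, the arcs within $L/R$ of zero thus contribute at most $C\mathcal N(1)\log(2L)$. All other terms contribute at most $CR^{q-1}/L$. Choosing $L$ to be a large multiple of $\lambda^{-2^{q-1}}$, we obtain

$$\mathcal N(1)\ge R^{q-1}/V,\qquad V=C\lambda^{-2^{q-1}}\log(2/\lambda)\ge1.$$

Now let $\theta$ be real, $AB\le1/4$ and $B<1/2$. Any two integer pairs $(h,k)$ with $|h|\le A$ and $|\theta h-k|\le B$ have determinant of modulus at most $2AB<1$. All such pairs therefore lie on one line through the origin, and they number $2\lfloor x\rfloor+1$ for some $x\ge0$. Replacing $(A,B)$ by $(zA,zB)$ leaves at least $2\lfloor zx\rfloor+1\ge(z/3)(2\lfloor x\rfloor+1)$ of them. Applying this to each $h_i$ in turn gives

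$$\mathcal N(z)\ge(z/3)^{q-1}\mathcal N(1)\ge(zR/3)^{q-1}/V.$$

If $zR\ge1$, at most $C(zR)^{q-2}$ of these tuples have a zero coordinate.

Take $C_1$ large and $H=\lceil q!(2C_1V)^{q-1}\rceil$. If $C_1V\le R$, the choice $zR=C_1V$ produces a tuple with no zero coordinate, and $b=q!\,|h_1\cdots h_{q-1}|$ has the required property. Otherwise $H\ge R^{q/2}$, and Dirichlet's theorem gives $b\le H$ with $\langle b\alpha\rangle\le1/H\le HR^{-q}$.

It follows that $\{\alpha\in[0,1]:W(\alpha)>\lambda\}$ has measure at most $2H^2R^{-q}$. Summing over the ranges $2^{-l-1}\lambda<W\le2^{-l}\lambda$ proves (9), since $p-(q-1)2^q\ge1$. $\square$

### Proof of Lemma 2

PROOF. Define $M_\nu^0$ like $M_\nu$, with $\delta^p\sum$ replaced by $\int dz$. By polar coordinates, $M^0_\nu$ converges vaguely to $\sigma_d(dz)\,du$.

*Case 1.* Rounding to $\Lambda_\nu-\gamma_\nu$ maps Lebesgue measure to $\delta^p$ times counting measure. If $\delta=o(t)$, it moves the point $(z,(\|z\|-d_\nu)/t)$ by $o(1)$ uniformly. So $M_\nu$ and $M_\nu^0$ have the same limit. This argument applies to every norm.

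*Case 2.* Let $J$ be a bounded box inside one orthant, and let $w\in C_c^\infty(\mathbb R)$. Put

$$g_\nu(\tau)=\delta^p\sum_{z\in(\Lambda_\nu-\gamma_\nu)\cap J}e(\tau\|z\|^q),\qquad g(\tau)=\int_Je(\tau\|z\|^q)\,dz.$$

By Fourier inversion, the integrals of $\mathbf I_J(z)\,w\{(\|z\|^q-d_\nu^q)/t\}$ under $M_\nu$ and $M_\nu^0$ differ by at most

$$\int|\hat w(t\tau)|\,|g_\nu(\tau)-g(\tau)|\,d\tau.\tag{10}$$

The Riemann sums $g_\nu$ converge to $g$ uniformly on bounded sets. Both functions factor over the coordinates. Van der Corput's lemma gives $|g(\tau)|\le C|\tau|^{-p/q}$, so $g$ is integrable. Also $|g_\nu(\tau)|\le CW(\delta^q\tau)^p$, with $R=\lceil C/\delta\rceil$.

It remains to bound the contribution of $g_\nu$ for large $|\tau|$. Put $\alpha=\delta^q\tau$ and $L=t/\delta^q\to\infty$, so that $|\hat w(t\tau)|\le C/(1+L^2\alpha^2)$. Fix $\lambda\in(0,1]$.

By (9) and periodicity, the set where $W(\alpha)\le\lambda$ contributes at most $C\lambda^{1/2}$. Elsewhere, $\alpha$ is within $HR^{-q}$ of a fraction with denominator at most $H$. If that fraction is zero, then $|\tau|\le CH$, which is a bounded range. If it is nonzero, then $|\alpha|\ge1/(2H)$ for large $\nu$. These $\alpha$ have measure at most $2H^2R^{-q}$ in each period, so they contribute at most $C_\lambda L^{-2}$. Letting $\nu\to\infty$ and then $\lambda\to0$ shows that (10) tends to zero.

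For bounded $u=(\|z\|-d_\nu)/t$, we have $(\|z\|^q-d_\nu^q)/t=qd^{q-1}u+o(1)$ uniformly. Hence $M_\nu$ is bounded on compact sets, and $M_\nu-M_\nu^0$ tends to zero on the functions $\mathbf I_J(z)w(qd^{q-1}u)$. Linear combinations of these, supported in a fixed compact set, approximate any given continuous compactly supported function uniformly. The claim follows.

*Case 3.* Fix $\omega=\omega_j$, and define $M_\nu^j$ like $M_\nu$ with $\omega\cdot z$ in place of $\|z\|$. For $\varphi\in C_c^\infty$, let $\Phi(z)=\varphi(z,(\omega\cdot z-d_\nu)/t)$. Its support has volume $O(t)$. Its derivatives of order $l$ are $O(1)$ in directions orthogonal to $\omega$, and $O(t^{-l})$ in all directions. Integration by parts gives

$$|\widehat\Phi(\xi)|\le Ct\,[\xi]^{-p-1},\qquad[\xi]=\operatorname{dist}(\xi,\mathbb R\omega)+t|\xi|.$$

For nonzero $k\in\mathbb Z^p$, we have $[k]^p\ge t|k|\operatorname{dist}(k,\mathbb R\omega)^{p-1}\ge ct$. In the norm $[\cdot]$, the points $k/\delta$ are therefore separated by $L=ct^{1/p}/\delta\to\infty$. By a volume comparison, at most $(1+2^{l+1})^p$ of them have norm at most $2^lL$. Poisson summation yields

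$$\Big|M_\nu^j\varphi-t^{-1}\!\int\Phi\Big|\le C\sum_{k\ne0}[k/\delta]^{-p-1}\le CL^{-p-1}\to0.$$

Thus $M_\nu^j\to\lambda_j(dz)\,du$, where $\lambda_j$ is surface measure on $\{\omega_j\cdot z=d\}$ divided by $|\omega_j|$.

On the open cone where $\omega_j$ is the unique maximizer, $M_\nu=M_\nu^j$ and $\sigma_d=\lambda_j$. The complement of these cones is closed and lies in finitely many hyperplanes through the origin. It is therefore null for $\sigma_d$ and for every $\lambda_j$. Since $M_\nu\le\sum_jM_\nu^j$, no mass accumulates there. $\square$

## APPENDIX B: PROOFS

### Proof of Lemma 3

PROOF. We pass from $P_\nu$ to $Q_\nu$ and then to $\widehat Q_\nu$, using standard bracketing based on (1).

*Step 1: the model.* Let $\theta_\nu=(\gamma_\nu,d_\nu)\to(\mu,d)$ and $h_\nu=(s_\nu,v_\nu)\to h=(s,v)$. Let $f_\nu(y)$ be the average of $f$ over the cube of side $\delta$ centered at $y$. Then $\Delta(P_\nu;\theta_\nu,h_\nu)$ equals

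$$\int f_\nu(\gamma_\nu+z)\Big[\mathbf I\Big(u\le v_\nu+\frac{\|z\|-\|z-ts_\nu\|}t\Big)-\mathbf I(u\le0)\Big]M_\nu(dz,du).$$

On the support of $M_\nu$, the integrand is uniformly bounded and vanishes outside a fixed compact set.

Suppose $(z_\nu,u_\nu)\to(z,u)$, where $\psi(z)$ exists and $u\notin\{0,v+\psi(z)\cdot s\}$. By convexity of the norm, the integrand at $(z_\nu,u_\nu)$ tends to

$$f(\mu+z)\big[\mathbf I\{u\le v+\psi(z)\cdot s\}-\mathbf I(u\le0)\big].$$

The excluded points form a null set for $\sigma_d(dz)\,du$. Lemma 2 and the extended continuous mapping theorem give

$$\Delta(P_\nu;\theta_\nu,h_\nu)\to\ell(h).\tag{11}$$

By (1) and (11), the symmetric difference of $B(\theta_\nu)$ and $B(\theta_\nu+th_\nu)$ has $P_\nu$-mass $O(t)$.

*Step 2: the population.* Consider the mesh of points of $t^2\mathbb Z^{p+1}$ within distance $d/2$ of $(\mu,d)$. Since $t\ge N^{-1/2}$, there are $O(N^{2p+2})$ sets $A=B(\theta)\setminus B(\theta')$ with $\theta,\theta'$ in the mesh. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $\nu$, all these sets satisfy

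$$|Q_\nu A-P_\nu A|\le C\Big\{\Big(\frac{P_\nu(A)\log N}{N}\Big)^{1/2}+\frac{\log N}N\Big\}.$$

The right side is $o(t)$ when $P_\nu A=O(t)$. On this event, (11) therefore holds for $Q_\nu$ whenever both ball parameters lie in the mesh. By (1), any ball with parameter near $(\mu,d)$ lies between two mesh balls whose parameters are within $O(t^2)$ of its own. So (11) holds for $Q_\nu$ along all sequences $\theta_\nu\to(\mu,d)$ and $h_\nu\to h$.

*Step 3: the sample.* Fix $h$. Under the design, $\Delta(\widetilde Q_\nu;\theta_\nu,h)$ has mean $\Delta(Q_\nu;\theta_\nu,h)$. By Assumption 3.2 and Step 2, its variance is $O(1/(nt))\to0$. Also $\widetilde Q_\nu(\mathbb R^p)\to1$ in design probability. Hence $\Delta(\widehat Q_\nu;\theta_\nu,h)\to\ell(h)$ in design probability.

If $\|s-s'\|\le\epsilon$ and $|v-v'|\le\epsilon$, then by (1) the value of $\Delta$ at $(s,v)$ lies between its values at $(s',v'\pm2\epsilon)$. A finite net and the continuity of $\ell$ make the convergence uniform on $|h|\le L$. $\square$

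### Proof of Theorem 3

PROOF. Use $a$, $\eta$, $Z$ and $Z'$ from the proof of Theorem 2, and put $z^0=Y^0-a$. With $z=y-a$ and $y\sim P_\nu$, define

$$b=P_\nu(|z|<|z^0|),\qquad w=P_\nu(|z|=|z^0|),\qquad\Gamma(s)=P_\nu\big\{(z-z^0)\cdot s\ge0\ \big|\ |z|=|z^0|\big\}.$$

At most $L^2\delta^{-2}+1$ values of $|z|$ lie in $[0,L]$. Hence $\mathrm P(w\le c\delta^2,\,|z^0|\le L)\le c(L^2+\delta^2)$, and so $\delta^2/w=O_p(1)$. The largest atom of the conditional law in $\Gamma$ is therefore $O_p(\delta^{p-2})=o_p(1)$.

If $|z|\ne|z^0|$, these two lengths differ by at least $\min\{1,\delta^2/(2|z^0|+1)\}$. With probability tending to one this exceeds $2\eta|Z|$, so moving the center from $a$ to $\mu_\nu$ preserves their order. If $|z|=|z^0|$, then $|z-\eta Z|\le|z^0-\eta Z|$ exactly when $(z-z^0)\cdot Z\ge0$. The Vapnik–Chervonenkis bound for balls gives

$$\Omega_\nu(Y^0)=b+w\Gamma(Z)+O_p(\eta)=b+w\{\Gamma(Z)+o_p(1)\}.$$

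Using $Z'$ and additional randomization, construct $Z''\sim N(0,\Sigma)$ independent of $(T_\nu,Y^0)$, with $Z''-Z\xrightarrow{p}0$. For every $\tau>0$,

$$\mathrm E|\Gamma(Z)-\Gamma(Z'')|\le\mathrm P(|Z-Z''|>\tau)+\sup_{|x|=1}\mathrm P(|x\cdot Z''|\le\tau).$$

The last term is $O(\tau)$, so $\Omega_\nu(Y^0)=b+w\{\Gamma(Z'')+o_p(1)\}$.

Condition on $|z^0|$ and $Z''$. Almost surely the grid points on this sphere have distinct values of $z\cdot Z''$, and $z^0$ has the conditional law used in $\Gamma$. The atoms of that law are $o_p(1)$. Hence $\Gamma(Z'')$ is asymptotically uniform on $[0,1]$, and $\Gamma(-Z'')=1-\Gamma(Z'')+o_p(1)$.

Put $T^*=(T_\nu-b)/w$. Replacing $Z''$ by $-Z''$ does not change its joint law with $(T^*,Y^0)$. For $0<\tau<1/4$, it follows that

$$\mathrm P\{|T^*-\Gamma(Z'')|\ge2\tau\}\ge\tfrac12\mathrm P\{|\Gamma(Z'')-\Gamma(-Z'')|\ge4\tau\}\to\tfrac12-2\tau.$$

Thus $|T_\nu-\Omega_\nu(Y^0)|\ge\tau w$ with probability at least $1/2-2\tau-o(1)$. Choose $\tau<\min(\epsilon,1)/4$, and then $c$ such that $\limsup\mathrm P(\tau w<c\delta^2)\le\epsilon/2$. $\square$

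### Proof of Theorem 4

PROOF. Take $t=n^{-1/2}$, $\gamma_\nu=\mu$ and $\theta=(\mu,d)$. For $\varphi\in C_c^\infty$, let $\Phi(z)=\varphi(z,(|z|-d)/t)$. The Fourier transform of a smooth density on a sphere is $O(|\xi|^{-(p-1)/2})$, with a constant controlled by finitely many derivatives of the density (Stein 1993, Chapter VIII). Apply this in polar coordinates to $\Phi$ and to $t\nabla\Phi$. It gives

$$|\widehat\Phi(\xi)|\le Ct\,|\xi|^{-(p-1)/2}(1+t|\xi|)^{-1}.$$

Over the random offset, $M_\nu\varphi$ has mean $M_\nu^0\varphi$. By Parseval's identity, its variance is

$$t^{-2}\sum_{k\ne0}|\widehat\Phi(k/\delta)|^2\le C\delta^{p-1}\sum_{j\ge1}(1+tj/\delta)^{-2}\le C\delta^p/t\to0.$$

Every subsequence thus has a further subsequence along which the conclusion of Lemma 2 holds almost surely. Step 1 of the proof of Lemma 3 shows that $\Delta(P_\nu;\theta,h)\xrightarrow{p}\ell(h)$.

Given the offset, $\Delta(\widetilde Q_\nu;\theta,h)$ has mean $\Delta(P_\nu;\theta,h)$ and variance $O_p(1/(nt))$ over model and design. As in Step 3 of that proof, $\Delta(\widehat Q_\nu;\theta,h)\xrightarrow{p}\ell(h)$ uniformly on bounded sets of $h$.

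Finally, the Fourier series of the rounding error gives

$$|\mathrm E(y_{1j}\mid a_\nu)-\mathrm EX_{1j}|\le\delta\sum_{k\ge1}|\mathrm E\,e(kX_{1j}/\delta)|=O(\delta^p),$$

because $f$ is a Schwartz function. Hence $\mu_\nu-\mu$ and $\hat\mu_\nu-\mu$ are both $O_p(t)$. Evaluating the uniform expansion at these two centers and subtracting proves (2). $\square$
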